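# Universal Simulation of Hidden Markov Sources with a Fidelity Criterion: A Quadratic Training Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— A simulator sees $m$ symbols of an unknown source and must produce $n$ symbols of maximum conditional entropy, while the average distance between its next-symbol distributions and those of the source stays below $D$. For memoryless sources, Merhav and Weinberger found a single-letter optimum, attained whenever $m,n\to\infty$. We determine how far this extends to stationary, irreducible hidden Markov sources with positive emission probabilities. The distance measure may be any continuous one that vanishes only when its arguments agree. If it is a multiple of the Kullback–Leibler divergence, $m\to\infty$ still suffices and the optimum is computable. For every other such measure and every sufficiently small $D>0$, the optimum is universally attainable if and only if $m/n^2\to\infty$, and no algorithm can approximate it arbitrarily well from the parameters of the source.**

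## I. Introduction

In universal simulation, a training sequence from an unknown source is used to generate new data that imitate the source. The problem was posed in [1] for parametric families, with exact preservation of the probability law. Markov sources of unknown order were treated in [2].

In [3] (see [4] for the full version), Merhav and Weinberger allowed the output law to deviate from that of the source. Their first fidelity criterion applies a distance measure $\rho$ to the two conditional distributions of the next symbol, and averages along the simulated sequence. Criteria of this form are also used to train language models [5]. For memoryless sources, the results of [3] hardly depend on $\rho$. The maximum conditional entropy has a single-letter expression, and a universal scheme attains it however slowly $m$ grows with $n$. An extension to Markov sources is outlined there too. We know of no treatment of this criterion for hidden Markov sources.

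In this work, we show that for hidden Markov sources the choice of $\rho$ is decisive. We fix any finite alphabet and consider the stationary, irreducible sources in which every state can emit every symbol. Let $\rho$ be continuous and vanish only when its arguments agree.

- If $\rho$ is not a multiple of the divergence and $D$ is small, then $m/n^2\to\infty$ is necessary and sufficient for universal optimality (Section III). This covers the variational, Hellinger, Euclidean and $\chi^2$ distances, and the Rényi divergences of positive order other than one.
- For the divergence, any $m\to\infty$ suffices, and the optimum can be computed (Section IV).
- For all the other measures, and small $D$, the optimum is uncomputable (Section V). Thus no computable expression, single-letter or not, extends that of [3].

The lower bound rests on the fact, familiar from [6], that the posterior of a hidden state need not forget its past. For each $\rho$ other than the divergence, we build a source whose optimal simulators must keep one hidden bit uncertain. Each of their actions moves the log-odds of this bit by an amount that depends on the unknown parameter. An estimation error of order $1/\sqrt m$ therefore accumulates to $n/\sqrt m$.

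The step that singles out the divergence is in the spirit of the characterization of the logarithmic score in [7]. The use of probabilistic automata to prove an information rate uncomputable follows [8], where it was done for channel capacity. Other borrowed tools are credited where they are used.

## II. Notation and Problem Formulation

Let $\mathcal A\supseteq\{0,1\}$ be an alphabet of finite size $\alpha$. Let $\Delta$ be the set of distributions on $\mathcal A$, and $\Delta^\circ$ the set of strictly positive ones. We write $u$ for the uniform distribution, $\delta_y$ for the point mass at $y$, and $\mathrm{KL}(q\|p)=\sum_y q(y)\log[q(y)/p(y)]$. Logarithms are to base 2.

A *distance measure* is a continuous function $\rho:\Delta^\circ\times\Delta\to[0,\infty)$ that vanishes exactly when its arguments agree. As in the direct theorem of [3], $\rho(p,\cdot)$ is then bounded, so $\mathrm{KL}(q\|p)$ is allowed and $\mathrm{KL}(p\|q)$ is not. We call $\rho$ a *multiple of the divergence* if $\rho(p,q)\equiv\kappa\,\mathrm{KL}(q\|p)$ for a constant $\kappa$.

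Let $\mathcal H$ be the class of sources
$$P(y^n)=\pi M_{y_1}\cdots M_{y_n}\mathbf 1 .$$
Here the $M_y$ are nonnegative square matrices of any finite size, $\sum_yM_y$ is an irreducible stochastic matrix with stationary distribution $\pi$, and every row of every $M_y$ has a positive sum. The last condition bounds all the conditional probabilities $P(y_i|y^{i-1})$ of a given source away from zero.

For a distribution $Q$ on $\mathcal A^n$, the fidelity criterion of [3] is
$$\rho_n(P,Q)=\frac1n\sum_{i=1}^n\sum_{y^{i-1}}Q(y^{i-1})\,\rho\big(P(\cdot|y^{i-1}),Q(\cdot|y^{i-1})\big).$$
The best performance of a simulator that knows $P$ is
$$\Phi_n(P,D)=\max\{H(Q)/n:\ \rho_n(P,Q)\le D\}.$$
For memoryless $P$ and $D>0$, this tends to the function $\bar\phi(D)$ of [3].

As in [3], the supply of random bits is unlimited. A *scheme* is thus a sequence of channels from $\mathcal A^m$ to $\mathcal A^n$, with $m=m(n)$, that do not depend on $P$. Its input $X^m$ is drawn from $P$, and $Q^n$ denotes the law of its output $Y^n$. The scheme is *universally optimal* at level $D$ if every $P\in\mathcal H$ satisfies:

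C1. $\limsup_n\rho_n(P,Q^n)\le D$.

C2. $\liminf_n\,[H(Y^n|X^m)/n-\Phi_n(P,D)]\ge0$.

It is convenient to combine entropy and distance into the *loss*
$$J(p,q)=[\log\alpha-H(q)]+\rho(p,q)\ge0 .$$
We call its first term the *deficit*. By the chain rule,
$$\boldsymbol E_Q\sum_{i=1}^nJ\big(P(\cdot|Y^{i-1}),Q(\cdot|Y^{i-1})\big)=n\log\alpha-H(Q)+n\rho_n(P,Q).\tag{1}$$
The function $J_{\min}(p)=\min_qJ(p,q)$ is continuous and vanishes exactly at $p=u$.

## III. Main Result

Our first theorem asserts that quadratic training is not enough.

*Theorem 1 (Converse):* Suppose that $\rho$ is not a multiple of the divergence. There are constants $c,D_0>0$, depending only on $\rho$, with the following property. For every $D\in(0,D_0]$ and $C<\infty$, there is a family $\{P_\theta:\theta\in[\frac14,\frac34]\}\subset\mathcal H$ such that every scheme with $m(n)\le Cn^2$ for infinitely many $n$ satisfies
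$$\limsup_{n\to\infty}\Big\{\Big[\Phi_n(P_\theta,D)-\frac{H(Y^n)}n\Big]+\big[\rho_n(P_\theta,Q^n)-D\big]\Big\}\ge cD\tag{2}$$
for Lebesgue-almost every $\theta$.

*Discussion:* (i) Since $H(Y^n|X^m)\le H(Y^n)$, a scheme that meets C1 misses C2 by $cD$ bits per symbol. This amount does not decrease with $C$. (ii) Some restriction on $D$ is needed. If $\rho\le D$ everywhere, a uniform output is optimal without training. (iii) Each $P_\theta$ is a finite-order Markov source modulated by one hidden bit. The order is large and depends on $\rho$, $D$ and $C$. Stationarity matters here, because it is what makes the bit uncertain at the start.

*Proof.* We proceed in five steps.

### A. A property of every measure but the divergence

A *pattern* of length $d$ is a nonempty set $\mathcal V\subseteq\mathcal A^d$, together with distributions $p_w^+,p_w^-\in\Delta^\circ$ for each proper prefix $w$ of a word of $\mathcal V$. We think of the sign as hidden. If its log-odds after $w$ is $L\in[-\infty,\infty]$, the next symbol has distribution
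$$\frac{2^Lp_w^++p_w^-}{2^L+1},\tag{3}$$
and a symbol $y$ adds $\log[p_w^+(y)/p_w^-(y)]$ to $L$.

A *strategy* assigns a distribution $q_w\in\Delta$ to each such prefix. At $w$, it draws the next symbol from $q_w$ and suffers the loss $J$ between (3) and $q_w$. It is *legal* if it produces a word of $\mathcal V$ with probability one. Let $R(L)$ be the least expected total loss of a legal strategy when the initial log-odds is $L$. By compactness, $R$ is continuous on $[-\infty,\infty]$. Write $R_\pm=R(\pm\infty)$.

A *round* is a pattern with rational probabilities in which the increments of $L$ sum to zero along every word of $\mathcal V$.

*Lemma 1:* If $R_+=R_-$ for every round, then $\rho$ is a multiple of the divergence.

*Proof.* Identities obtained for rational probabilities will be extended by continuity.

Rounds with $\mathcal V=\{y\}$ show that $J(p,\delta_y)=f_y(p(y))$ for a continuous function $f_y$ on $(0,1)$. Rounds consisting of a single two-letter word $yz$ give
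$$f_y(xt)-f_y(t)=f_z(xt')-f_z(t'),\qquad x,t,t'\in(0,1).$$
The common value is thus a continuous function $\varphi(x)$ of $x$ alone, and $\varphi(xx')=\varphi(x)+\varphi(x')$. It follows that $f_y(t)=b_y-\kappa\log t$ for real constants $b_y$ and $\kappa$.

Next take rational $p^+,p^-\in\Delta^\circ$, and a rational $\gamma>0$ smaller than all their entries. Consider the following round.

- The first symbol $y$ is arbitrary, with distributions $p^\pm$.
- The second symbol must be 1, and has probabilities $\gamma/p^\pm(y)$.
- Then come $d'$ arbitrary symbols. The $t$-th has a rational distribution $p_{y,t}$ under both signs.

Put $v(y)=\sum_tJ_{\min}(p_{y,t})$ and
$$F_p(q)=J(p,q)+\kappa\sum_yq(y)\log p(y).$$
For this round,
$$R_\pm=b_1-\kappa\log\gamma+\min_q\,[F_{p^\pm}(q)+\langle q,v\rangle].$$
The attainable vectors $v$ are dense in $[0,\infty)^{\mathcal A}$, and adding a constant to $v$ shifts both minima equally. Hence, for every $v\in\mathbb R^{\mathcal A}$, the quantity $\min_q[F_p(q)+\langle q,v\rangle]$ does not depend on $p$. By convex duality, all the $F_p$ have the same lower convex envelope $F$.

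The function
$$\underline F_p(q)=F_p(q)-\rho(p,q)=\log\alpha-H(q)+\kappa\sum_yq(y)\log p(y)$$
is convex, so $\underline F_p\le F\le F_p$. Setting $q=p$ gives
$$F=\log\alpha-(1+\kappa)H$$
on $\Delta^\circ$. This extends to $\Delta$, because a closed convex function is continuous along segments in its domain. Now $0\le F(q)-\underline F_p(q)=\kappa\,\mathrm{KL}(q\|p)$, so $\kappa\ge0$ and $F$ is strictly convex.

Every $q$ is a convex combination $\sum_j\lambda_jq_j$, with all $\lambda_j>0$, for which
$$F(q)=\sum_j\lambda_jF_p(q_j)\ge\sum_j\lambda_jF(q_j).$$
Strict convexity forces all $q_j=q$. Thus $F_p=F$, and $\rho(p,q)=F(q)-\underline F_p(q)=\kappa\,\mathrm{KL}(q\|p)$. ∎

By Lemma 1, after interchanging the signs if necessary, we may fix a round of some length $d$ with
$$R_--R_+=8\epsilon>0 .$$
Let $\sigma$ be an optimal strategy for $L=+\infty$, and let $\xi$ be the expected total distance that it incurs there. Its expected deficit is $R_+-\xi$ for every $L$. Choose an integer $a\ge1$ such that $\sigma$ incurs expected distance at most $\xi+\epsilon$ whenever the initial log-odds is at least $a-2$. Then choose $L_0>0$ such that
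$$R(a+L)+R(a-L)\ge2R_++7\epsilon\qquad\text{for }|L|\ge L_0 .\tag{4}$$
Finally, fix a rational $p_*\in\Delta^\circ\setminus\{u\}$ and put $J_*=J_{\min}(p_*)>0$. All these choices depend only on $\rho$.

### B. A cycle that rewards uncertainty

A *plain* symbol is a prescribed symbol with $p^+=p^-=u$. A *shift by $t$* is a prescribed 1, with fixed rational distributions satisfying $p^+(1)/p^-(1)=2^t$. Given integers $r,N,B$, the *cycle* is the pattern made of the following fields, in order:

1. the marker $0^r1$, all plain;
2. a shift by $a$;
3. $N$ copies of the round, each followed by a plain 1;
4. a shift by $-2a$;
5. $N$ copies of the round with the signs interchanged, each followed by a plain 1;
6. a shift by $a$;
7. two *control* symbols, each 0 or 1, followed by a plain 1;
8. $B$ blocks, each consisting of $r-1$ arbitrary symbols with $p^\pm=u$ and a plain 1.

Its length is $\ell=2N(d+1)+(B+1)r+7$. The second control symbol has $p^\pm=u$. The first has
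$$p^+(0)=\tfrac2\alpha(2-2^\theta),\qquad p^-(0)=\tfrac2\alpha(2^{1-\theta}-1),\qquad p^\pm(1)=\tfrac2\alpha-p^\pm(0),$$
and probability $1/\alpha$ for every other symbol. This is the only place where $\theta$ enters. For use in Section V, we also allow a *neutral* cycle, in which the first control symbol has $p^\pm=u$.

If the first control symbol is $y\in\{0,1\}$, then a complete cycle with parameter $\theta$ changes the log-odds by
$$L\longmapsto L+\theta-y .\tag{5}$$

Put $\bar\rho_y=\rho(u,\delta_y)>0$. The plain symbols incur a total distance and a total loss of
$$\Lambda_0=r\bar\rho_0+(2N+B+2)\bar\rho_1,\qquad\Lambda=\Lambda_0+(r+2N+B+2)\log\alpha .$$
The three shifts and the two control symbols incur a total distance of at most $c_0$, a constant depending only on $\rho$.

Suppose that the cycle starts with log-odds $L$. The rounds in field 3 are then played at log-odds $a+L$. Those in field 5 are equivalent to the original round at log-odds $a-L$. This has two consequences.

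*If $|L|\le2$,* use $\sigma$ in every round, any deterministic control symbols, and uniform symbols in the free positions of field 8. We call this the *standard strategy*. Its expected distance is at most $U$ and its expected deficit is $V$, where
$$U=\Lambda_0+2N(\xi+\epsilon)+c_0,\qquad V=\Lambda-\Lambda_0+2N(R_+-\xi)+5\log\alpha .$$

*If $|L|\ge L_0$,* then by (4) every legal strategy has expected loss at least $G+1$, where
$$G=\Lambda+N(2R_++7\epsilon)-1 .$$

We now choose the parameters. Require $D_0<\min\{1,\bar\rho_1/(d+2)\}$, and for $D\le D_0$ put $r=\lceil2\bar\rho_1/D\rceil>d+2$. Take $N\ge r$ large. Then $D\ell-U<0$ at $B=0$, and each unit increase of $B$ raises $D\ell-U$ by $Dr-\bar\rho_1\in[\bar\rho_1,\bar\rho_1+1]$. Let $B$ be the least integer for which $D\ell>U$, so that
$$0<D\ell-U\le\bar\rho_1+1 .\tag{6}$$

At $B=0$, the ratio $U/N$ is bounded in terms of $\rho$ alone. Hence so is $B/N$ for the chosen $B$. There is therefore a constant $c_1$, depending only on $\rho$, with
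$$G\le c_1N,\qquad2\bar\rho_1N\le D\ell\le c_1N .$$
Moreover, $G-U-V=5\epsilon N-O(1)$, so (6) gives $G-V-D\ell\ge4\epsilon N$ for large $N$. Fix such an $N$, put $c=\epsilon/c_1$, and require also $D_0\le\bar\rho_1J_*/c_1$. We obtain
$$\frac V\ell+D+4cD\ \le\ \frac G\ell\ \le\ \frac{J_*}2 .\tag{7}$$

### C. The source, and a simulator that knows it

Call a word *admissible* if it occurs in a concatenation of words of the cycle. In such a concatenation, $0^r$ occurs only at the markers and $0^{r+1}$ never occurs. An admissible word of length at least $2\ell-1$ contains a marker. It therefore determines its own position relative to the cycles, and it ends with a uniquely determined proper prefix $w$ of the current cycle, possibly empty.

Let $k\ge3\ell$ be a multiple of $\ell$, to be fixed later. The state of $P_\theta$ consists of a sign and a *context*, namely the last $k$ symbols. A context is *good* if it is admissible, and *bad* otherwise.

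- In a good context with prefix $w$, the next symbol is drawn from $p_w^+$ or $p_w^-$ according to the sign. The sign does not change.
- In a bad context, the next symbol is drawn from $p_*$. The sign becomes $+$ if this symbol is 1, and $-$ otherwise.

The word $0^{k+1}$ leads every state to $(0^k,-)$. There is thus a single recurrent class, and it does not depend on $\theta$. Restricting to this class, with its stationary distribution $\pi_\theta$, defines $P_\theta\in\mathcal H$.

In a good context, a symbol $y$ is *illegal* if $wy$ is not a prefix of a word of the cycle. A legal symbol keeps the context good. After an illegal one, the last $2\ell$ symbols are inadmissible, so at least the next $k-2\ell$ contexts are bad.

For $i>k$, the context at time $i$ is determined by $y^{i-1}$. Let $L_i^\theta$ be the log-odds of the current sign given $y^{i-1}$ under $P_\theta$. Then $P_\theta(\cdot|y^{i-1})$ is given by (3) in a good context, and equals $p_*$ in a bad one. Once a symbol is emitted from a bad context after time $k$, the sign is known, and the log-odds is infinite from then on. Call $i>k$ a *start* if its context is good and $w$ is empty. Starts are at least $\ell$ apart.

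Fix a word $\omega$ of the cycle. We claim that the context $\omega^{k/\ell}$ is recurrent with both signs. For $y\in\{0,1\}$, let $z$ be a window of length $k$ in $\omega\omega\omega\cdots$ that ends at a marker symbol equal to $y$. Since $\ell$ divides $k$, the position preceding $z$ also prescribes $y$. Hence, when the word $(1-y)z$ is emitted, its last symbol comes from a bad context and sets the sign according to $y$. Continuing along $\omega\omega\omega\cdots$ reaches the context $\omega^{k/\ell}$ with that sign. This proves the claim.

A simulator that knows $\theta$ first emits $\omega^{k/\ell}$, after which the log-odds is finite. It then uses the standard strategy, taking the first control symbol to be 1 exactly when $L\ge0$. By (5), after a bounded number of cycles, $|L|\le1$ at every start. Its distance per symbol is at most $U/\ell+O(1/n)$, which is eventually below $D$ by (6). Therefore
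$$\liminf_n\Phi_n(P_\theta,D)\ge\log\alpha-V/\ell .\tag{8}$$

### D. A bound for every output law

Let $T_\theta(y^n)\le n/\ell$ be the number of starts $i\le n$ with $|L_i^\theta|<L_0$.

*Lemma 2:* If $k$ is large enough, then for all $\theta$, $n$ and $Q$,
$$n\log\alpha-H(Q)+n\rho_n(P_\theta,Q)\ge G\Big(\frac n\ell-\boldsymbol E_QT_\theta\Big)-O(1),\tag{9}$$
where the last term is uniform in $\theta$, $n$ and $Q$.

*Proof.* An *attempt* begins at a start and ends when the cycle is completed or an illegal symbol is emitted. In the latter case it *fails*.

The expected loss of an attempt and its failure probability are continuous functions of the strategy, the initial log-odds and $\theta$. With $|L|\ge L_0$, these variables range over a compact set, to which we adjoin the neutral cycle. Where the failure probability is zero, the expected loss is at least $G+1$. Hence the failure probability is bounded away from zero on the compact subset where the expected loss is at most $G$. There is thus a constant $K\ge0$, independent of $k$, such that every strategy satisfies
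$$\boldsymbol E\,[\text{loss}+K\mathbf 1\{\text{failure}\}]\ge G\qquad\text{if }|L|\ge L_0 .\tag{10}$$
Take $k$ so large that $(k-2\ell)J_*/2\ge K+G$.

Let $J_i$ be the $i$-th term of the sum in (1). Consider $\sum_{i=k+1}^n(J_i-G/\ell)$ along a sequence with $\nu$ illegal symbols. The times are of three kinds.

- Each bad time contributes at least $J_*/2$, by (7). Every illegal symbol, except perhaps the last, is followed by $k-2\ell$ bad times. The bad times thus contribute at least $(\nu-1)(K+G)$.
- Good times outside attempts form at most $\nu+1$ intervals, each shorter than $\ell$. They contribute at least $-(\nu+1)G$.
- Each attempt contributes at least its loss minus $G$.

At most $\nu$ attempts fail, so
$$\sum_{i=k+1}^n\Big(J_i-\frac G\ell\Big)\ge\sum_{\text{attempts}}\big[\text{loss}+K\mathbf 1\{\text{failure}\}-G\big]-K-2G .$$
At most one attempt starts after time $n-\ell+1$, and its term is at least $-G$. For every other attempt, condition on the past at its start. By (10), the conditional mean of its term is nonnegative if $|L|\ge L_0$. Otherwise it is at least $-G$. Taking expectations and using (1) gives (9). ∎

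### E. Quadratic training cannot keep the sign uncertain

Choose an integer $t$ with $3G/(t\ell)\le cD$, and put $h=(2L_0+1)t\ell$. Neither depends on $k$. We compare the parameters
$$\theta_s=\theta+sh/n,\qquad s=0,\ldots,t-1,$$
assumed to lie in $[\frac14,\frac34]$. From now on, $n$ is restricted to values with $m\le Cn^2$.

Fix $y^n$, and suppose that the log-odds is finite at its $j$-th start $i$. This condition does not depend on the parameter. It implies that all contexts from time $k+1$ to time $i$ are good. Hence
$$L_i^{\theta_s}-L_i^{\theta_{s'}}=j'(\theta_s-\theta_{s'})+\big(L_{k+1}^{\theta_s}-L_{k+1}^{\theta_{s'}}\big),$$
where $j'\ge j-1$ counts the first control symbols emitted at times $k+1,\ldots,i-1$.

Since $\pi_\theta$ is continuous and has fixed support, the last term tends to zero uniformly as $n\to\infty$. If $j-1\ge n/(t\ell)$ and $s\ne s'$, the first term is at least $2L_0+1$ in absolute value. For large $n$, such a start is therefore counted by at most one of the $T_{\theta_s}$. There are at most $n/(t\ell)+1$ earlier starts, so
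$$\sum_{s=0}^{t-1}T_{\theta_s}(y^n)\le\frac{2n}\ell+t .\tag{11}$$

On the other hand, the training sequence can hardly distinguish these parameters. Reveal the initial state and apply the chain rule. Since $\theta$ affects only good contexts, and does so smoothly,
$$\mathrm{KL}(P_\theta^m\|P_{\theta_s}^m)\le\mathrm{KL}(\pi_\theta\|\pi_{\theta_s})+c_2\,m\,(\theta-\theta_s)^2\,\pi_\theta(\text{good}),\tag{12}$$
with $c_2$ independent of $k$.

Let $\tau>0$ bound all emission probabilities from below, independently of $k$ and $\theta$. A good context avoids $0^{r+1}$, so the last term of (12) is at most
$$c_2\,C\,t^2h^2\,(1-\tau^{r+1})^{\lfloor k/(r+1)\rfloor}.$$
Fix $k$ so that Lemma 2 holds and this bound is below $1/t^2$. The first term on the right of (12) tends to zero uniformly. By Pinsker's inequality, for large $n$ the probabilities of any event under $P_\theta^m$ and $P_{\theta_s}^m$ differ by at most $1/t$. The same then holds for the two output laws.

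Put $f_n(\theta)=(\ell/n)\boldsymbol E_\theta T_\theta(Y^n)\in[0,1]$, where $\boldsymbol E_\theta$ refers to training from $P_\theta$. By (11) and the preceding bound,
$$\frac1t\sum_{s=0}^{t-1}f_n(\theta+sh/n)\le\frac3t+\frac\ell n .$$
Integrating over any closed interval $I\subset(\frac14,\frac34)$ gives $\limsup_n\int_If_n\le3|I|/t$. By Fatou's lemma and Lebesgue's differentiation theorem, $\liminf_nf_n(\theta)\le3/t$ for almost every $\theta$. For such $\theta$, (9) and (7) yield
$$\limsup_n\Big[\log\alpha-\frac{H(Y^n)}n+\rho_n(P_\theta,Q^n)\Big]\ge\frac G\ell\Big(1-\frac3t\Big)\ge\frac V\ell+D+3cD .$$
Together with (8), this gives (2) and proves Theorem 1. ∎

### F. The direct part

*Theorem 2 (Direct):* For every distance measure $\rho$ and every $D>0$, if $m/n^2\to\infty$, then a universally optimal scheme exists.

Thus, if $\rho$ is not a multiple of the divergence and $0<D\le D_0$, **a universally optimal scheme exists if and only if $m/n^2\to\infty$.** The scheme needs no bound on the number of states. As in C1 and C2, convergence holds for each fixed source, and no uniformity is claimed.

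An optimal output may be very atypical of $P$. We therefore need an estimate that is accurate on all words, as measured by the projective distance of [9],
$$\mathsf d(P,P')=\sup_n\max_{y^n}\frac1n\Big|\log\frac{P(y^n)}{P'(y^n)}\Big| .$$

*Lemma 3:* There is an estimator $\hat P=\hat P(X^m)\in\mathcal H$, taking at most $2^{(\log m)^{O(1)}}$ values, such that $\sqrt m\,\mathsf d(\hat P,P)$ is bounded in probability for every $P\in\mathcal H$.

*Proof.* We use two standard facts.

(a) Two hidden Markov sources with $s$ states that agree on words of length $2s$ agree on all words [10].

(b) A semialgebraic map has a semialgebraic right inverse on its image. The image can be partitioned into finitely many $C^1$ submanifolds, on each of which this inverse is $C^1$ [11, Chs. 6–7].

Fix $s$ and a set of positions for the positive entries of the $M_y$ that is allowed in $\mathcal H$. The corresponding parameters form a relatively open convex polytope. The map from a parameter to its marginal on $\mathcal A^{2s}$ is rational. By (b), its image is a countable union of compact sets on each of which a right inverse is Lipschitz.

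On such a set, the positive entries of the selected matrices and their stationary probabilities are bounded away from zero. Their logarithms are therefore Lipschitz functions of the marginal. Each $P(y^n)$ is a sum of products of $n+1$ of these quantities, so $\frac1n\log P(y^n)$ is Lipschitz in the marginal, uniformly in $n$ and $y^n$. By (a), the selected parameters represent all the sources of the polytope.

There are countably many polytopes. Hence $\mathcal H=\bigcup_{j\ge1}\mathcal K_j$, where each $\mathcal K_j$ is compact under convergence of marginals and has constants $t_j,C_j$ with
$$\mathsf d(P,P')\le C_j\sum_{w\in\mathcal A^{t_j}}|P(w)-P'(w)|,\qquad P,P'\in\mathcal K_j .\tag{13}$$

We select among these sets as in [12]. Let $\hat\mu(w)$ be the empirical frequency of $w$ in $X^m$, for $|w|\le\log\log m$. Take the least $j$, with $t_j\le\log\log m$, such that some member of $\mathcal K_j$ is within $m^{-1/4}$ of $\hat\mu$ on all these words. Let $\hat P$ be a member of $\mathcal K_j$ that is closest to $\hat\mu$ in $\ell_1$ on $\mathcal A^{t_j}$. If no $j$ qualifies, let $\hat P$ be the uniform memoryless source. The estimator depends on $(\log m)^{O(1)}$ counts, which bounds its number of values.

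For an irreducible stochastic matrix $M$, the partial sums of $\sum_i(M^i-\mathbf 1\pi)$ are bounded. Summing covariances therefore gives $\operatorname{Var}\hat\mu(w)\le C_P|w|/m$. By Chebyshev's inequality, with probability tending to one, $P$ is within $m^{-1/4}$ of $\hat\mu$ on all the words considered.

Let $j_0$ be the least index with $P\in\mathcal K_{j_0}$. By compactness, each $\mathcal K_j$ with $j<j_0$ is separated from $P$ by a fixed amount on a fixed finite set of words. So $j_0$ is selected with probability tending to one. On that event, (13) gives
$$\mathsf d(\hat P,P)\le2C_{j_0}\sum_{w\in\mathcal A^{t_{j_0}}}|\hat\mu(w)-P(w)| ,$$
and the right side has mean $O(m^{-1/2})$. ∎

*Proof of Theorem 2.* By discarding data, assume $m\le n^3$. Put $\beta_n=(n/\sqrt m)^{1/2}\to0$. Let $\mathcal B$ be the set of distributions $P'$ on $\mathcal A^n$ with
$$|\log[P'(y^n)/\hat P(y^n)]|\le\beta_n\quad\text{for all }y^n .$$
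Among the pairs $(P',Q)$ with $P'\in\mathcal B$ and $\rho_n(P',Q)\le D$, choose one that maximizes $H(Q)$. These pairs form a nonempty compact set. Call the chosen distribution $\hat Q$, and draw $Y^n$ from it.

By Lemma 3, the marginal of $P$ lies in $\mathcal B$ with probability tending to one. On this event, $H(\hat Q)\ge n\Phi_n(P,D)$. Since $H(Y^n|X^m)=\boldsymbol EH(\hat Q)$, condition C2 follows.

On the same event, all conditional probabilities of the chosen $P'$ are within a factor $2^{4\beta_n}$ of those of $P$. The measure $\rho$ is bounded and uniformly continuous when its first argument ranges over a compact subset of $\Delta^\circ$. Therefore
$$\boldsymbol E\rho_n(P,\hat Q)\le D+o(1).\tag{14}$$

Condition C1 concerns the mixture $Q^n=\boldsymbol E\hat Q$, and $\rho$ need not be convex. As in [3], we use the fact that the mixture has few components. By the chain rule,
$$\sum_{i=1}^n\boldsymbol E\,\mathrm{KL}\big(\hat Q(\cdot|Y^{i-1})\,\|\,Q^n(\cdot|Y^{i-1})\big)=I(\hat P;Y^n)\le H(\hat P)=o(n).$$
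By Pinsker's inequality, the expected variational distance between these two conditional distributions, averaged over $i$, tends to zero. Uniform continuity and boundedness then give $\rho_n(P,Q^n)-\boldsymbol E\rho_n(P,\hat Q)\to0$. With (14), this proves C1. ∎

## IV. The Divergence as a Distance Measure

The exception in Theorem 1 is real. After rescaling $D$, take $\rho(p,q)=\mathrm{KL}(q\|p)$. Then $\rho_n(P,Q)=\mathrm{KL}(Q\|P^n)/n$, where $P^n$ is the marginal of $P$ on $\mathcal A^n$.

*Theorem 3:* Let $\rho$ be the divergence and $D>0$.

(i) A universally optimal scheme exists whenever $m(n)\to\infty$.

(ii) The limit of $\Phi_n(P,D)$ exists for every $P\in\mathcal H$. Given rational matrices for $P$ and a rational $D$, an algorithm computes it to any prescribed accuracy.

*Proof.* (i) Use the scheme of Theorem 2 with $\beta_n=nm^{-1/4}$. By Lemma 3, $P^n\in\mathcal B$ with probability tending to one. On that event, $|\rho_n(P,\hat Q)-\rho_n(P',\hat Q)|\le2m^{-1/4}$. So (14) holds, and the rest of the proof is unchanged.

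(ii) Put $Z_n(b)=\sum_{y^n}P(y^n)^b$ for $b\in[0,1]$. By Lagrange duality,
$$\Phi_n(P,D)=\min_{\lambda\ge0}\Big[\lambda D+\frac{1+\lambda}n\log Z_n\Big(\frac\lambda{1+\lambda}\Big)\Big].\tag{15}$$
Since $Z_n\ge1$, the minimum may be restricted to $\lambda\le(\log\alpha)/D$.

We use the connecting-word argument for nonnegative matrices (see [13]). Let $s$ be the number of states and $\mu$ the least positive matrix entry. Given words $y,z$, choose a largest coordinate of $\pi M_{y_1}\cdots M_{y_{|y|}}$ and a largest coordinate of $M_{z_1}\cdots M_{z_{|z|}}\mathbf 1$. Joining these states by a shortest path gives a word $w$, with $|w|<s$, such that
$$P(ywz)\ge\mu^sP(y)P(z)/s .$$
Also, $P(yz)\le P(y)P(z)/\min_i\pi_i$ and $Z_{n+1}\le\alpha Z_n$. Hence
$$\frac{\mu^s}{s^2\alpha^s}\,Z_nZ_{n'}\le Z_{n+n'}\le\frac{Z_nZ_{n'}}{\min_i\pi_i}.$$
Thus $\log Z_n$ is additive up to a computable constant $E$, uniformly in $b$. By Fekete's lemma, $\frac1n\log Z_n$ converges and is within $E/n$ of its limit. The computable quantity (15) is therefore within $(1+(\log\alpha)/D)E/n$ of its own limit. ∎

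## V. Uncomputability for the Other Distance Measures

The construction of Section III also shows that part (ii) of Theorem 3 is special to the divergence.

*Theorem 4:* Suppose that $\rho$ is not a multiple of the divergence. Let $c,D_0$ be the constants constructed for Theorem 1, and fix $D\in(0,D_0]$. No algorithm, given rational matrices for $P\in\mathcal H$, always returns a rational number within $cD$ of the interval
$$\big[\liminf_n\Phi_n(P,D),\ \limsup_n\Phi_n(P,D)\big].$$

*Proof.* A probabilistic automaton consists of two rational stochastic matrices, one for each input letter, an initial state, and a set of accepting states. We use a theorem of Condon and Lipton [14]; see [15], and [16, Th. 1 and Sec. 4.3] for the two-letter form. For every fixed $\eta\in(0,\frac12)$, no algorithm distinguishes automata that accept some word with probability above $1-\eta$ from those that accept every word with probability below $\eta$.

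Choose $\eta$ with $\log[\eta/(1-\eta)]\le-L_0$. Add to the automaton two nonaccepting states: a new initial state $e$ and an absorbing state. Either letter sends $e$ to the old initial state or to the absorbing state, with equal probabilities. In the first case, some word is now accepted with probability in $(\frac14,\frac12]$. In the second, all acceptance probabilities remain below $\eta$.

Define $P$ as in Section III-C, using the neutral cycle and a fixed $k$ that is large enough for Lemma 2. Replace the hidden sign by the state of the automaton, as follows.

- The sign is $+$ exactly when the automaton is in an accepting state.
- When a legal second control symbol is emitted and the control pair is $0b$, the automaton makes one move on the letter $b$.
- A symbol emitted from a bad context returns the automaton to $e$.
- At all other times, the automaton does not move.

The word $0^{k+1}$ leads every state to $(0^k,e)$. Restricting to the recurrent class gives $P\in\mathcal H$. The cycle is a fixed finite object with rational entries, so the matrices of $P$ can be computed from the automaton.

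Between consecutive control fields, the probability of a legal word does not depend on the sign. Such a word therefore has no net effect on the posterior distribution of the automaton's state.

*First case.* The simulator emits $0^{k+1}$ and then $k/\ell$ cycles. The context contains $0^{r+1}$ until these cycles are complete, so the automaton is then in state $e$. The simulator feeds it the word above through the control pairs, and uses the pair 11 from then on. At all subsequent starts, $|L|\le\log3<2$. As in (8), the standard strategy gives
$$\liminf_n\Phi_n(P,D)\ge\log\alpha-V/\ell .$$

*Second case.* Extend the stationary source to negative times, and condition on the entire past at a start. Almost surely there was a last bad context, after which the automaton was in state $e$. It remained there at least until the next control pair was completed. By the observation above, its posterior distribution is the one reached from $e$ on some input word. The sign is thus $+$ with probability below $\eta$. Averaging over the remote past gives the same bound conditionally on $y^{i-1}$. Hence $L\le-L_0$ at every start.

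Within an attempt, the sign can change only at the second control symbol, after which all distributions equal $u$. The conditional distributions during the attempt are therefore those of the neutral cycle. The proof of Lemma 2 applies with $T=0$, and (7) gives
$$\limsup_n\Phi_n(P,D)\le\log\alpha+D-G/\ell\le\log\alpha-V/\ell-4cD .$$

The two bounds differ by $4cD$ and do not depend on the automaton. An approximation within $cD$, compared with a fixed rational threshold, would decide which case holds. ∎
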